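# Interpolation Is No Better Than Comparison for Worst-Case Streaming Quantile Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile sketch summarizes a stream of $n$ numbers so that ranks can be estimated to within $\varepsilon n$. The Greenwald–Khanna and KLL sketches are known to be optimal among sketches that only compare items. Interpolating sketches, such as the t-digest and the linear compactor sketch, lie outside that class. We show that this freedom is worth nothing in the worst case. Any sketch that keeps $S$ real registers and uses arithmetic, exponentials and logarithms can be converted into a comparison-based sketch that stores $S$ items, with the same error and failure probability. In particular, every deterministic sketch of this kind with $o(\log n)$ registers has worst-case error $(1/2-o(1))n$. For integer inputs up to $U$, we also find where arithmetic begins to help: at $\Theta(\log\log U)$ operations per item.

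## 1 Introduction

Estimating the distribution of a long stream in little memory is a basic task in data systems. Given a stream $x_1,\dots,x_n$ and a query $q$, the *rank* of $q$ is $R(q)=|\{i: x_i\le q\}|$. A one-pass sketch is *$(\varepsilon,\delta)$-accurate* if, for every stream and query, it estimates $R(q)$ to within $\varepsilon n$ with probability at least $1-\delta$.

The theory of this problem has mostly concerned sketches that store some of the items and compare them. Greenwald and Khanna [9] gave a deterministic sketch with $O(\varepsilon^{-1}\log(\varepsilon n))$ items. Cormode and Veselý [4], improving on Hung and Ting [11], proved a matching lower bound. Karnin, Lang, and Liberty (KLL) [13] gave a randomized sketch with $O(\varepsilon^{-1}\log\log(1/\delta))$ items, which is optimal for very small $\delta$. All of these lower bounds assume that items are only compared.

In practice the items are numbers, and the most accurate sketches compute with them. The t-digest [8] averages nearby items and interpolates between the averages. Cormode, Mishra, Ross, and Veselý [3] observed that this puts it beyond the comparison-based lower bounds, and they defeated it with an attack tailored to its merging rule. SplineSketch [14] uses cubic splines. It guarantees error $O((n/k)\log\alpha)$ with $O(k)$ words, where $\alpha$ is the aspect ratio of the input.

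Our starting point is the linear compactor sketch of Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner [17]. It replaces the top compactors of KLL by a piecewise-linear rank function, whose real weights depend on the values of items discarded long before. Its authors measure their $O(\varepsilon^{-1}\log^2\log(1/\delta))$ space bound against the KLL lower bound, but that lower bound does not cover sketches like theirs. This raises a question: *can an interpolated weight be worth more than a stored item?* For instance, could a better rule for choosing knots and weights let a linear compactor of size $O(1/\varepsilon)$ work alone, without the random compactors beneath it?

There is reason to hope so. Gupta, Singhal, and Wu [10] beat the comparison-based bound on integer streams by working with the binary digits of the items. Their sketch is deterministic and uses $O(1/\varepsilon)$ words. Moreover, a real register holds infinitely many bits, so the usual counting arguments say nothing about it.

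### 1.1 Our contributions.

We show that a real register is worth exactly one stored item. Our model, the *numerical sketch*, has $S$ real registers and any finite amount of free discrete memory. It may use arithmetic, comparisons, exponentials, logarithms, and exact optimization over such expressions. We convert every numerical sketch into a comparison-based sketch with $S$ items, with no loss in $\varepsilon$ or $\delta$ (Theorem 4.1).

It follows that Greenwald–Khanna, and KLL for small $\delta$, are optimal among all numerical sketches. We also show that a deterministic numerical sketch with $o(\log n)$ registers is asymptotically no better in the worst case than always answering $n/2$ (Corollary 4.2). This applies to a stand-alone linear compactor, to its analogues with splines of any degree, and to recurrent neural networks. We know of no earlier lower bound for this class.

The hard inputs span a large range of values, and we show that they must. On integers up to $U$, a number of registers depending only on $\varepsilon$ is impossible with $o(\log\log U)$ arithmetic operations per item, and possible with $O_\varepsilon(\log\log U)$ (Theorem 5.1).

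Several ingredients have precedents. Restricting inputs so that a computation depends only on their order is familiar from decision trees [16] and constraint databases [1]. Bukh and Matoušek [2] use doubly exponential sequences to make polynomial tests order-invariant. Order-invariance alone does not bound memory, since one register may mix all $n$ items. The step that does, Lemma 4.3, is a computational counterpart of the model-theoretic fact that $S$ real parameters have dp-rank at most $S$ (see [12]). We prove it with the Borsuk–Ulam theorem, in the manner of lower bounds for nonlinear widths [5].

## 2 Understanding numerical sketches

We write $[n]=\{1,\dots,n\}$ and take $\log$ to base 2. Sketches may depend on $n$, which only strengthens the lower bounds. We often treat the query as a last item $x_{n+1}$.

### 2.1 The two models.

Fix an o-minimal expansion of the real field, and call a set or function *tame* if it is definable there with real parameters. We use only the following standard facts [6].

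* **(F1)** Anything defined from tame sets and polynomial inequalities by Boolean operations and quantifiers over $\mathbb R$ is tame.
* **(F2)** A tame subset of $\mathbb R$ is a finite union of points and intervals.
* **(F3)** A tame map $\mathbb R^d\to\mathbb R^e$ is continuous on a dense open set.

The reader may take "tame" to mean semialgebraic. There is also a choice that includes $\exp$, $\log$ and $\arcsin$ [7].

A deterministic *numerical sketch with $S$ registers* has a state in $Q\times\mathbb R^S$, where $Q$ is a finite set of *control states*. It starts in a fixed state. Each new state is a tame function of the old state and the incoming item, and the output is a tame function of the final state and the query. A randomized sketch is a random choice of a deterministic one, with a measurable output on each input.

We assume that outputs lie in a fixed finite set. This loses nothing: all that matters about an estimate $y$ is the set of ranks in $\{0,\dots,n\}$ within $\varepsilon n$ of it, and we can tamely replace $y$ by a fixed representative with the same set.

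Any program that performs a number of tame operations bounded in terms of $n$ fits this model. Examples include the linear compactor sketch, the t-digest, and recurrent networks with ReLU or sigmoid activations. Counters and other bounded integers are free, since they fit in the control state. The unrestricted floor function is excluded. It has to be, because with it one register can hold an entire integer stream as a continued fraction.

A *comparison sketch with $S$ items* has a finite control state and stores at most $S$ stream items between updates. About each new item or query, it learns only how it compares with the stored items. Ties are broken by treating later arrivals as larger. As in [4], only the stored items are counted. Every such sketch is a numerical sketch with $S$ registers.

### 2.2 Tame functions on widely separated inputs.

We will run sketches on values $u_1\ll u_2\ll\cdots$. To make this precise, for $P\subseteq\mathbb R^d$ let
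$$P^-=\{u\in\mathbb R^{d-1} : (u,y)\in P\text{ for all sufficiently large }y\}.$$
Call $P$ *eventual* if $P^-$ is eventual, where a subset of the one-point space $\mathbb R^0$ is eventual if it is nonempty.

By induction, eventual sets are nonempty and closed under supersets and finite intersections. The increasing tuples form an eventual set. By (F1), (F2) and induction, if $P$ is tame then either $P$ or its complement is eventual. Hence a tame function with finite range takes one value on an eventual set. This *eventual value* equals the iterated limit $\lim_{u_1\to\infty}\cdots\lim_{u_d\to\infty}$ of the function.

We need eventual sets to contain whole boxes.

**Lemma 2.1.**

*(a) Let $P\subseteq\mathbb R^d$ be tame and eventual, and let $1\le i_1\le j_1<i_2\le j_2<\dots<i_d\le j_d\le e$. Then the set of $v\in\mathbb R^e$ with $\prod_{r=1}^d[v_{i_r},v_{j_r}]\subseteq P$ is eventual.*

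*(b) The continuity points of a tame map on $\mathbb R^d$ form a tame eventual set.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial.

In any dimension, (a) implies (b). The set of discontinuities is tame by (F1). If it were eventual, (a) would put a box with nonempty interior inside it, contradicting (F3).

Now assume both parts in dimension $d-1$. For $u\in P^-$ let
$$h(u)=\inf\{c\ge0 : (u,y)\in P\text{ for all }y>c\},$$
and let $h=0$ elsewhere. By (b), the set $P'$ of points of $P^-$ at which $h$ is continuous is tame and eventual. By (a), for an eventual set of $(v_1,\dots,v_{i_d-1})$, the compact box $\prod_{r<d}[v_{i_r},v_{j_r}]$ lies in $P'$. Then $h$ is bounded on this box. Once $v_{i_d}$ exceeds the bound, the full box lies in $P$, whatever the later coordinates are. ∎

## 3 The limit sketch

We now build a comparison sketch from a deterministic numerical sketch $A$. It imitates $A$ on widely separated inputs and keeps only the items that can still affect the answer.

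**The limit function.** An *order* on $[t]$ is a linear order of these indices. We write $\pi(i)$ for the position of $i$ in the order $\pi$. For an order $\pi$ on $[n+1]$ and $u\in\mathbb R^{n+1}$, let $u_\pi$ be the input with $x_i=u_{\pi(i)}$. Define $F(\pi)$ to be the eventual value of the output of $A$ on $u_\pi$.

**Live items.** Let $\sigma$ be an order on $[t]$, where $t\le n$. An index $j\le t$ is *live* for $\sigma$ if there are an order $\pi$ on $[n+1]$ extending $\sigma$ and an index $\ell>t$ adjacent to $j$ in $\pi$, such that swapping $j$ and $\ell$ changes $F(\pi)$. Let $L(\sigma)$ be the set of live indices.

If an order $\sigma'$ on $[t+1]$ extends $\sigma$, then a witness that $j\le t$ is live for $\sigma'$ is also a witness for $\sigma$. Therefore
$$L(\sigma')\subseteq L(\sigma)\cup\{t+1\}.\tag{1}$$

**Adding an item.** After $t$ items, the *limit sketch* holds an order $\sigma_t$ on $[t]$ in its control state and stores the items indexed by $L(\sigma_t)$. The order $\sigma_t$ need not be the true order of the stream.

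When $x_{t+1}$ arrives, the sketch forms $\sigma_{t+1}$ by inserting $t+1$ immediately above the index of the largest stored item below $x_{t+1}$. If there is no such item, it inserts $t+1$ at the bottom. It then keeps the items indexed by $L(\sigma_{t+1})$, which are available by (1).

**Answering a query.** The sketch inserts the query in the same way and outputs $F(\sigma_{n+1})$. If $A$ is randomized, we draw its randomness first and apply the construction to the resulting deterministic sketch.

## 4 Analysis

Our main result is that the limit sketch is as small and as accurate as the sketch it came from.

**Theorem 4.1.** *Let $A$ be a numerical sketch with $S$ registers. Its limit sketch stores at most $S$ items. On an input with order $\pi$, it gives each output $y$ with probability*
$$\lim_{u_1\to\infty}\cdots\lim_{u_{n+1}\to\infty}\Pr[A\text{ outputs }y\text{ on }u_\pi].$$
*In particular, if $A$ is $(\varepsilon,\delta)$-accurate, even just on distinct positive integers, then its limit sketch is $(\varepsilon,\delta)$-accurate on all inputs.*

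Thus the two models have exactly the same space complexity for every $n$, $\varepsilon$ and $\delta$. The same holds for any other criterion that depends only on the output and the order, such as relative rank error.

**Corollary 4.2.**

*(a) Let $\varepsilon\le1/16$, $n\ge2/\varepsilon$ and $0\le\delta\le2^{-1/\varepsilon^4}$. The least number of registers in an $(\varepsilon,\delta)$-accurate numerical sketch is*
$$\Theta\!\left(\varepsilon^{-1}\min\{\log(\varepsilon n),\ \log\log(1/\delta)\}\right).$$

*(b) Every deterministic numerical sketch with $o(\log n)$ registers has worst-case error at least $(1/2-o(1))n$.*

We first bound the number of live items, and then show that forgetting the other items never changes the answer. Finally, we give a hard family of streams for comparison sketches, from which the corollary follows.

**Analyzing the space.** The Borsuk–Ulam theorem states that a continuous map from the $S$-dimensional sphere to $\mathbb R^S$ identifies two antipodal points [15]. By radial projection, the same is true for the boundary of an $(S+1)$-dimensional box, with antipodes given by reflection in its center.

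**Lemma 4.3.** *If $A$ is deterministic with $S$ registers, then $|L(\sigma)|\le S$ for every order $\sigma$ on $[t]$, $t\le n$.*

*Proof.* Suppose that $J$ is a set of $S+1$ live indices. For each $j\in J$, choose orders $\pi_j^-$ and $\pi_j^+$ that extend $\sigma$, differ by swapping $j$ with an adjacent index $\ell_j>t$, and have $F(\pi_j^-)\ne F(\pi_j^+)$. Name them so that $j$ is below $\ell_j$ in $\pi_j^-$.

We choose an increasing sequence $v$ with the following layout. It has a triple of consecutive terms $a_i<p_i<b_i$ for each $i\in[t]$, and the triples are arranged according to $\sigma$. It also has $n+1$ spare terms before the first triple, between each two consecutive triples, and after the last.

The following finitely many sets are tame and eventual, the second by Lemma 2.1(b):

* for each order $\pi$, the set of $u\in\mathbb R^{n+1}$ such that $A$ outputs $F(\pi)$ on $u_\pi$;
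* the set of $u\in\mathbb R^t$ such that, after reading $u_\sigma$, the control state has its eventual value and the registers are continuous at $u$.

By Lemma 2.1(a), we can choose $v$ so that each of these sets contains every box of the right dimension and of the form in that lemma. In particular, as the prefix $x$ ranges over $X=\prod_{i\le t}[a_i,b_i]$, the control state is constant and the registers are a continuous function of $x$.

For $j\in J$, define a continuation $z^j$ of the stream, including the query, as follows. Item $\ell_j$ has the value $p_j$. The other future items take spare values, in the positions prescribed by $\pi_j^-$. If $x\in X$ and $x_j=a_j$, then the input $(x,z^j)$ has order $\pi_j^-$, and its sorted values lie in one of our boxes. So $A$ outputs $F(\pi_j^-)$. In the same way, if $x_j=b_j$, then $A$ outputs $F(\pi_j^+)$.

Now fix $x_i=a_i$ for $i\notin J$. By the Borsuk–Ulam theorem, two antipodal boundary points $x,x'$ of $\prod_{j\in J}[a_j,b_j]$ give the same registers, and hence the same state. Because they are antipodal boundary points, $\{x_j,x'_j\}=\{a_j,b_j\}$ for some $j\in J$. The continuation $z^j$ then produces two different outputs from one state, a contradiction. ∎

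**Analyzing the answers.** The limit sketch guesses how new items compare with discarded ones. We show that wrong guesses are harmless.

**Lemma 4.4.** *On an input with order $\pi$, the limit sketch outputs $F(\pi)$.*

*Proof.* For $t\le n$, let $W_t=L(\sigma_t)\cup\{t+1,\dots,n+1\}$.

First, two orders on $[n+1]$ that extend $\sigma_t$ and agree on $W_t$ have the same value of $F$. Indeed, we can turn one into the other by repeatedly swapping an adjacent pair on which they disagree. Such a pair consists of a non-live index at most $t$ and an index greater than $t$. Every intermediate order extends $\sigma_t$, so by the definition of liveness no swap changes $F$.

We now construct orders $\pi_0,\dots,\pi_{n+1}$ on $[n+1]$ such that $\pi_t$ extends $\sigma_t$, satisfies $F(\pi_t)=F(\pi)$, and agrees with $\pi$ on $W_t$ when $t\le n$. Start with $\pi_0=\pi$.

Given $\pi_t$, the order $\sigma_t$ agrees with $\pi$ on $L(\sigma_t)$. By the insertion rule, $\sigma_{t+1}$ then agrees with $\pi$ on
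$$L(\sigma_t)\cup\{t+1\}=[t+1]\cap W_t.$$
Two linear orders that agree on their common elements have a common linear extension. Let $\pi_{t+1}$ be a common extension of $\sigma_{t+1}$ and the restriction of $\pi$ to $W_t$. By the previous paragraph, $F(\pi_{t+1})=F(\pi_t)$. If $t<n$, then $W_{t+1}\subseteq W_t$ by (1), so the induction continues.

At the end $\pi_{n+1}=\sigma_{n+1}$, so the output is $F(\pi)$. ∎

**Combining the two lemmas.**

*Proof of Theorem 4.1.* For each outcome of the randomness, Lemmas 4.3 and 4.4 show that the limit sketch stores at most $S$ items and outputs $F(\pi)$. The indicator of $F(\pi)=y$ is the iterated limit of the indicator that $A$ outputs $y$ on $u_\pi$. Applying bounded convergence $n+1$ times gives the formula.

The limits may be taken along increasing tuples of positive integers. On all of these, the query has rank $\pi(n+1)-1$, as it does on every input with order $\pi$. Summing the formula over the outputs that are wrong for this rank bounds the failure probability by $\delta$. ∎

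**Analyzing comparison sketches.** The bound $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ for comparison sketches is due to Cormode and Veselý [4]. We need a version that also reaches error $n/2$, so we give a direct proof. Like theirs, it constructs two streams that the sketch cannot distinguish.

**Lemma 4.5.** *Let $b\ge2$ and $k,m\ge1$ be integers, let $N=b^k$, and let $0<\lambda\le k$. A deterministic comparison sketch with $S$ items for streams of length $mN$ has worst-case error at least*
$$\frac N2\left(1-e^{-\lambda}-\frac\lambda b-\frac{\lambda bS}{mk}\right).$$

*Proof.* The stream has $N$ rounds. Each round sends one item to each of $m$ disjoint intervals of values, called *zones*. A *block* is a set of rounds $\{(i-1)b^h+1,\dots,ib^h\}\subseteq[N]$ with $1\le h\le k$. Its last $b^{h-1}$ rounds form its *tail*, and the rest form its *head*. Mark each block independently with probability $p=\lambda/k$.

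At any time, each item is either *low* or *high*. A new item is placed above all low items and below all high items of its zone, and starts out low. When a marked block ends, all of its items become high. Within a zone, the low items increase with arrival time, so the remaining low items stay below the high ones.

Consider the run on this stream. A block is *watched* in zone $z$ if, when the block ends, the sketch stores an item of zone $z$ from its head. Such an item is stored at the end of every round in the tail. The blocks whose tails contain a given round have disjoint heads. Counting stored items round by round gives
$$\sum_{z}\ \sum_{B\text{ watched in }z}\frac{|B|}{b}\le NS.\tag{2}$$

Choose a zone $z$ uniformly at random. Form a second stream by changing one rule: in zone $z$, when a marked unwatched block ends, only the items of its tail are made high. In both streams, place the query between the final low and high items of zone $z$.

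The two runs see the same comparison outcomes, by induction on time. Within a zone, an outcome depends only on whether the stored item is low or high. An item whose status differs between the streams lies in the head of a finished unwatched block, so it has already been discarded. Hence the two outputs are equal.

An item that is low in the first stream is also low in the second. The two ranks therefore differ by the number of items that are high only in the first. Every item of zone $z$ is of this kind unless its round lies in no marked block, in the tail of a marked block, or in a marked watched block.

The expected numbers of the first two exceptions are at most $Ne^{-\lambda}$ and $pkN/b$. Whether a block is watched depends only on the marks of blocks that end earlier, and so is independent of its own mark. By (2), the expected number of the third exception is at most $pbNS/m$.

For some marks and zone, the ranks thus differ by at least twice the stated bound. The common output is off by at least that bound on one of the two streams. ∎

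*Proof of Corollary 4.2.* By Theorem 4.1, it suffices to treat comparison sketches. A comparison sketch for length $n$ with error $E$ gives one for any length $n'\le n$ with error $E/w$, where $w=\lfloor n/n'\rfloor$. To obtain it, repeat each item $w$ times, append items larger than everything else, and divide the estimate by $w$. This needs no extra stored items.

(a) The upper bounds are those of [9] and [13, Theorem 5], quoted in the introduction. For the lower bound, let $m=\lfloor1/(16\varepsilon)\rfloor$, and let $k$ be the largest integer with
$$n'=m4^k\le\min\{n,\sqrt{\log(1/\delta)}\}.$$
The assumption on $\delta$ gives $\varepsilon\sqrt{\log(1/\delta)}\ge(\log(1/\delta))^{1/4}$. Hence $k\ge1$ and $k=\Omega(\min\{\log(\varepsilon n),\log\log(1/\delta)\})$.

The shortened sketch has error at most $2\varepsilon n'\le4^k/8$. Since $(n'+1)!\,\delta<1$, some outcome of its randomness is correct on all orders, as in [13]. If $S\le mk/32$, then Lemma 4.5 with $b=4$ and $\lambda=1$ gives error greater than $4^k/8$. So $S>mk/32$.

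(b) Fix $b$, and take $m=1$, $\lambda=\ln b$, $k=\lfloor\log_b\sqrt n\rfloor$ and $n'=b^k$. Then $wn'\ge n-\sqrt n$. For $S=o(\log n)$, Lemma 4.5 gives
$$E\ge\frac n2\left(1-\frac{1+\ln b}{b}-o(1)\right).$$
Since $b$ can be arbitrarily large, the claim follows. ∎

## 5 Bounded integer inputs

Theorem 4.1 uses inputs of unbounded size. We now ask how large they need to be when the sketch uses only the four arithmetic operations, as a linear compactor does.

An *arithmetic sketch* is a deterministic numerical sketch whose registers start at zero and which works in steps. A step applies $+$, $-$, $\times$ or $\div$ (with $x/0=0$), or tests a sign. Its operands are registers, the incoming number, the constants $0$ and $1$, or earlier results of the same update. The choice of steps and the final estimate may depend arbitrarily on the outcomes of the tests so far. The sketch has *cost* $T$ if every run, including the query, has at most $Tn$ steps.

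**Theorem 5.1.** *Let $\varepsilon\le1/16$ and $U\ge4$. Consider arithmetic sketches with error at most $\varepsilon n$ on streams and queries from $[U]$.*

*(a) If $n\ge2/\varepsilon$ and $(n+1)(Tn+2)\le\log\log U$, then such a sketch of cost $T$ has $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ registers.*

*(b) For every $n$, there is such a sketch with $S=2^{O(1/\varepsilon^2)}$ registers and cost $O(S\log\log U)$.*

If $T=o(\log\log U)$, then (a) applies with $n\to\infty$, so no fixed number of registers suffices. Together, the two parts place the threshold at $T=\Theta(\log\log U)$ for each fixed $\varepsilon$.

**Explicit hard inputs.**

*Proof of (a).* Let $D=\lfloor Tn\rfloor$. By induction on the steps, every value computed along a run is a ratio of integer polynomials in the inputs. Each polynomial has degree at most $2^D$, and the absolute values of its coefficients sum to at most $2^{2^D-1}$.

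Put $\Lambda=2^{D+2}$ and $u_i=2^{\Lambda^i}$ for $i\le n+1$. By assumption these values lie in $[U]$. Order monomials lexicographically, starting from the last variable. At $u$, a monomial of degree at most $2^D$ exceeds each smaller such monomial by a factor of at least $2^{\Lambda-2^D}>2^{2^D}$.

So each of our nonzero polynomials has, at $u$, the sign of its leading coefficient. This is also its eventual sign. By induction, the run on $u_\pi$ follows the eventual path and outputs $F(\pi)$. Thus $F(\pi)$ is accurate for every $\pi$. Lemmas 4.3 and 4.4 give an accurate comparison sketch with $S$ items, and Corollary 4.2(a) applies. ∎

The rest of the section proves (b). The sketch stores a few items exactly and records the others through rounded differences. We first handle a batch of $B\le\lceil\log U\rceil$ items. Set
$$K=\lceil10/\varepsilon\rceil,\qquad H=12K^2+16,\qquad S=3\cdot2^H.$$

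**Measuring differences.** The *exponent* of a number $\Delta\ne0$ is $\lfloor\log|\Delta|\rfloor$. To *measure* a difference $\Delta$, we find its sign, its exponent and its next $\lceil\log(1000B)\rceil$ binary digits. Repeated squaring and binary search do this in $O(\log\log U)$ steps. The truncated value $\hat\Delta$ is recorded in the control state. It satisfies $|\hat\Delta|\le|\Delta|$ and $|\Delta-\hat\Delta|\le|\hat\Delta|/(1000B)$.

The registers hold at most $S$ items with distinct values, called *anchors*. Each new item is measured against every anchor and becomes an anchor unless it equals one. If there are now $S+1$ anchors, one is evicted by the rule below. Any two items that are present during the same update have therefore been measured against each other.

The measured pairs form a connected graph. For items $i,j$, choose a simple path between them that minimizes the largest measured edge length, and call that length $\rho(i,j)$. Summing the signed measurements along the path gives an estimate $g(i,j)$ with
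$$|g(i,j)-(x_i-x_j)|\le\rho(i,j)/1000.\tag{3}$$
A query $q$ is measured against the final anchors, and the answer is $|\{i: g(i,q)\le0\}|$.

**Evicting an anchor.** Among $S+1$ anchors there is an anchor $c$, neither the smallest nor the largest, with the following property. Let $e_0$ be the larger exponent of the distances from $c$ to its two neighbors. Then there are anchors $a_1,\dots,a_M$ on one side of $c$, with $M=3K^2+2$, whose distances from $c$ have exponents
$$e_0+4\le e_1<e_2<\dots<e_M.$$

To see this, let $P_0$ be the set of anchors. Obtain $P_{l+1}$ by halving the convex hull of $P_l$ and keeping the half with more anchors. Then $|P_H|\ge3$, so we can take $c$ to be a non-extreme point of $P_H$. The distance from $c$ to the farthest point of $P_l$ is between half the diameter of $P_l$ and the full diameter. It therefore at least halves when $l$ increases by two. This gives $H/2$ distinct exponents above $e_0$. Discard the three smallest and take the side with more of the rest.

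The measurements reveal all signs and exponents, so the control state can select such $c$ and $a_1,\dots,a_M$.

For each integer $k$, consider the items $j$ seen so far with $\rho(j,c)\le2^{k+2}$. Let $I_k$ count those with $|g(j,c)|<2^{k-1}$, and let $J_k$ count those with $2^{k-1}\le|g(j,c)|\le2^{k+2}$. Call $k$ *heavy* if $J_k>I_k/K$. The eviction rule is as follows.

1. If at least $K^2$ integers $k\ge e_0+4$ are heavy, evict $c$.
2. Otherwise, evict some $a_l$ with $1<l<M$ such that $[e_{l-1},e_{l+1}]$ contains no heavy integer.

The second choice exists because there are $3K^2$ such intervals and each integer lies in at most three of them.

**Analyzing the error.**

*Proof of (b).* Fix a query $q$. Let $w_s$ be an anchor nearest to $q$ after update $s$, and let $d_s$ be its distance from $q$. Put $r_i=\max_{s\ge i}d_s$, and call item $i$ *bad* if $|x_i-q|<r_i/100$.

Consecutive terms of the sequence $i,w_i,w_{i+1},\dots,w_B,q$ are identical or have been measured against each other. If $i$ is not bad, all terms lie within $100|x_i-q|$ of $q$, so $\rho(i,q)\le200|x_i-q|$. By (3), $g(i,q)$ then has the same sign as $x_i-q$. The error is therefore at most the number of bad items.

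For each integer $k$, define
$$n_k=|\{j: 2^{k-2}\le|x_j-q|<2^{k+3}\}|,\qquad \beta_k(i)=|\{j\le i: j\text{ is bad and } r_j\le2^{k+1}\}|.$$
Then $\sum_kn_k\le5B$. The bad items with $r_i\le2^{k+1}$ have distinct positive values of $\beta_k(i)$. Hence, for every $y\ge0$,
$$|\{i\text{ bad}: r_i\le2^{k+1},\ \beta_k(i)\le y\}|\le y.\tag{4}$$

Fix a bad item $i$, and let $\tau\ge i$ be the first update with $d_\tau=r_i$. During that update some item closer to $q$ than $r_i$ was present: item $i$ if $\tau=i$, and $w_{\tau-1}$ otherwise. So update $\tau$ evicted the anchor nearest to $q$. Below, the quantities in the eviction rule refer to this update.

Suppose that $|x_c-q|\le2^{k+1}$ and that $j$ is counted by $\beta_k(i)$. Then $|x_j-q|<2^k/50$. The sequence $j,w_j,\dots,w_{\tau-1},c$ stays within $2^{k+1}$ of $q$, so $\rho(j,c)\le2^{k+2}$. By (3),
$$\bigl|\,|g(j,c)|-|q-x_c|\,\bigr|\le 2^k/50+2^k/250<2^k/40.\tag{5}$$

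*Case 1: $c$ was evicted.* Then $q$ lies between the neighbors of $c$, so both $|x_c-q|$ and $r_i$ are less than $2^{e_0+1}$. Take any heavy $k\ge e_0+4$, so that $|x_c-q|\le2^k/8$. By (5), $\beta_k(i)\le I_k$. By (3), every item counted by $J_k$ is counted by $n_k$. Thus
$$\beta_k(i)\le I_k<KJ_k\le Kn_k.$$
This holds for at least $K^2$ values of $k$, each with $r_i\le2^{k+1}$. By (4), at most $\sum_kKn_k/K^2\le5B/K$ bad items fall in this case.

*Case 2: $a_l$ was evicted.* Then $q$ lies between $a_{l-1}$ and $a_{l+1}$, so the exponent $k$ of $q-x_c$ is not heavy. Since $c$ remains an anchor, $r_i\le|q-x_c|<2^{k+1}$. By (5), $\beta_k(i)\le J_k$. By (3), every item counted by $I_k$ is counted by $n_k$. Thus
$$\beta_k(i)\le J_k\le I_k/K\le n_k/K.$$
By (4), at most $\sum_kn_k/K\le5B/K$ bad items fall in this case.

The error on the batch is at most $10B/K\le\varepsilon B$, and the cost is $O(S\log\log U)$.

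If $n>\lceil\log U\rceil$, cut the stream into batches of $\lceil\log U\rceil$ items, the last possibly shorter. After each batch, read all binary digits of its anchors into the control state and free the registers. Read the digits of the query in the same way. These readings take $O(Sn)$ steps in total. The control state then determines the answer for each batch, and the sum of these answers has error at most $\varepsilon n$. ∎

### 5.1 Discussion.

Our results do not conflict with the experimental gains reported in [14, 17], and they give no useful bound for 64-bit data. They show that, for numerical sketches, any gain over the best comparison sketch must depend on a property of the values, such as smoothness or bounded range. They also show that the random compactors in [17] serve a purpose that no better interpolation rule can. For fixed $\varepsilon<1/2$, a numerical sketch whose size is independent of $n$ needs randomness.

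The limit sketch and the sketch of Theorem 5.1(b) both use a large control state, so they settle questions about registers and are not practical proposals. We do not know whether the $2^{O(1/\varepsilon^2)}$ registers in Theorem 5.1(b) can be reduced to $O(1/\varepsilon)$.

## References

[1] M. Benedikt, G. Dong, L. Libkin, and L. Wong. Relational expressive power of constraint query languages. *J. ACM*, 45(1), 1998.

[2] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 163(12), 2014.

[3] G. Cormode, A. Mishra, J. Ross, and P. Veselý. Theory meets practice at the median: a worst case comparison of relative error quantile algorithms. In *KDD*, 2021.

[4] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[5] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

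[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140(1), 1994.

[8] T. Dunning. The t-digest: Efficient estimates of distributions. *Software Impacts*, 7, 2021.

[9] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *SIGMOD*, 2001.

[10] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. In *FOCS*, 2024.

[11] R. Y. S. Hung and H. F. Ting. An $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ space lower bound for finding $\varepsilon$-approximate quantiles in a data stream. In *FAW*, 2010.

[12] I. Kaplan, A. Onshuus, and A. Usvyatsov. Additivity of the dp-rank. *Trans. Amer. Math. Soc.*, 365(11), 2013.

[13] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *FOCS*, 2016.

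[14] A. Łukasiewicz, J. Tětek, and P. Veselý. SplineSketch: Even more accurate quantiles with error guarantees. arXiv:2504.01206, 2025.

[15] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 32(4), 1985.

[17] N. Schiefer, J. Y. Chen, P. Indyk, S. Narayanan, S. Silwal, and T. Wagner. Learned interpolation for better streaming quantile approximation with worst-case guarantees. arXiv:2304.07652, 2023.
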